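# Extreme Bivariate Quantile Curves Determine the Distribution

Claude

*Autonomous unpublished manuscript*

We ask whether the bivariate quantile curves of Chen and Welsh determine the distribution when they are given only as subsets of $R^2$, with no record of which rotation produced which point. For the north–south curves, with all solutions retained when a quantile is not unique, we show that they do so for every distribution on $R^2$. It is enough to know the extreme curves, for which one of the three probabilities in the partition is below an arbitrarily small constant. The same conclusion holds for the affine equivariant curves standardized by the covariance matrix, provided that this matrix is finite and nonsingular and the distribution is not concentrated on a half-plane. We also show that, for an everywhere positive density, distinct north–south curves are always disjoint if and only if the distribution is spherically symmetric.

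*AMS 1991 subject classifications:* 62H05; 62E10; 62G30.

*Key words and phrases:* bivariate extreme; bivariate quantile curve; characterization; halfspace depth; quantile crossing.

## 1. INTRODUCTION

A univariate distribution can be recovered from its quantiles, so nothing is lost by describing it through them. Multivariate quantiles are usually indexed by a level and a direction, but they are displayed as contours on which only the level is marked. It is important to know whether such a display still describes the distribution, and the answer depends on the kind of quantile used.

Much of the work on this problem has concerned halfspace depth, whose contours are the envelopes of the directional quantile lines (Kong and Mizera, 2012). With their directions attached, these lines determine the distribution by the theorem of Cramér and Wold (1936). The contours alone determine empirical distributions (Struyf and Rousseeuw, 1999) and distributions whose contours are smooth (Kong and Zuo, 2010), but Nagy (2021) constructed different distributions with identical contours. Zonoid regions determine distributions with a finite mean (Koshevoy and Mosler, 1997). Koltchinskii (1997) showed that geometric quantiles, with their directions attached, determine the distribution, and González-Sanz and Konen (2026) recently obtained a characterization by spatial depth. These characterizations use central as well as extreme levels. For halfspace depth the central levels are indispensable, even among spherical distributions.

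Chen and Welsh (2002) defined a bivariate quantile point as the vertex of a partition of the plane into two quadrants and a half-plane with prescribed probabilities. Rotating the axes makes the vertex trace out a quantile curve. The curve is neither the level set of a depth function nor the envelope of the partitioning lines, and there is no evident way to read the angle of rotation from it. To our knowledge, the question of whether these curves determine the distribution has not been raised.

We show that the north–south (NS) curves, with all solutions retained in the case of ties, determine every bivariate distribution, without conditions on moments, smoothness, or support. Moreover, we need only the curves for which the smallest of the three probabilities is less than an arbitrary $\varepsilon>0$. When the density is everywhere positive, these curves lie outside any given disc once $\varepsilon$ is small, and yet they determine the distribution inside the disc. The main idea is to pass back and forth between two distributions with the same curves, each time keeping a point fixed and changing the axes. Unless the projections of the two distributions differ only in location, these passages can be combined so as to decrease a tail quantile indefinitely.

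We define the curves in Section 2. We present the characterization in Section 3, first for NS curves and then, under moment and support conditions, for curves standardized by the covariance matrix. We discuss symmetry and crossing in Section 4, give examples in Section 5, and comment on higher dimensions and open questions in Section 6. The longer proofs are in the Appendix.

## 2. BIVARIATE QUANTILE CURVES

We begin with curves based on the given Euclidean coordinates and then allow the distribution to choose the coordinates. Throughout, $X$ and $Y$ have distributions $P$ and $Q$ on $R^2$, and $\sim$ denotes equality in distribution. We call $t$ an $a$-quantile of a random variable $Z$ if $\Pr(Z<t)\le a\le \Pr(Z\le t)$.

### 2.1. *North–South Quantile Curves*

Let $u_\theta=(\cos\theta,\sin\theta)'$ and $v_\theta=(\sin\theta,-\cos\theta)'$, which play the roles of north and east. A point $x=sv_\theta+tu_\theta$ is the vertex of the closed sets

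$$A_1(x,\theta)=\{y: v_\theta'y\le s,\ u_\theta'y\le t\},\qquad A_2(x,\theta)=\{y: v_\theta'y\ge s,\ u_\theta'y\le t\},$$

and lies on the boundary of $A_3(x,\theta)=\{y: u_\theta'y\ge t\}$. A *level* is a vector $\alpha=(\alpha_1,\alpha_2,\alpha_3)$ of nonnegative numbers with sum one. We write $\Delta$ for the set of levels with positive components.

DEFINITION 2.1. The pair $(x,\theta)$ *splits $P$ at level $\alpha$* if $P=P_1+P_2+P_3$, where $P_j$ is a nonnegative measure of mass $\alpha_j$ concentrated on $A_j(x,\theta)$. For $\alpha\in\Delta$, the *NS quantile curve* is the set

$$C_P(\alpha)=\{x: (x,\theta)\text{ splits }P\text{ at level }\alpha\text{ for some }\theta\}.$$

Suppose that $P$ has a density which is positive on a convex set and zero elsewhere. Then each $\theta$ gives exactly one point $\xi_\theta(\alpha)$, the $(\alpha_1,\alpha_2)$th NS quantile point in the rotated coordinates, and $C_P(\alpha)$ is the closed NS curve obtained in Section 4 of Chen and Welsh (2002) from all rotations. When the point is not unique, they take an infimum, whereas we keep all solutions.

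The curves are equivariant under translations, rotations, and changes of scale. A reflection interchanges $\alpha_1$ and $\alpha_2$. We also require the following elementary properties.

LEMMA 2.2. *Write $x=sv_\theta+tu_\theta$.*

(i) *If $(x,\theta)$ splits $P$ at level $\alpha\in\Delta$, then $t$ is a $(1-\alpha_3)$-quantile of $u_\theta'X$, and*
$$\Pr(v_\theta'X\le s)\ge\alpha_1,\qquad \Pr(v_\theta'X\ge s)\ge\alpha_2 .$$

(ii) *If $0<b<1$ and $t$ is a $(1-b)$-quantile of $u_\theta'X$, there is a measure $P_3\le P$ of mass $b$ on $\{u_\theta'y\ge t\}$ such that $P-P_3$ is concentrated on $\{u_\theta'y\le t\}$. The pair $(x,\theta)$ then splits $P$ at level $(a,1-b-a,b)$ whenever*
$$(P-P_3)(v_\theta'y<s)\le a\le (P-P_3)(v_\theta'y\le s).$$

(iii) *If $(x_n,\theta_n)$ splits $P$ at level $\alpha^n$ and $(x_n,\theta_n,\alpha^n)\to(x,\theta,\alpha)$, then $(x,\theta)$ splits $P$ at level $\alpha$.*

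*Proof.* Part (i) is immediate, and (ii) follows by dividing the mass on the boundary lines in suitable proportions. In (iii), the three component measures are dominated by $P$, so they converge weakly along a subsequence. The limits have masses $\alpha_j$ and are concentrated on the closed sets $A_j(x,\theta)$. ∎

In particular, each curve is nonempty and bounded. By (i), $s$ remains bounded as long as $\alpha_1$ and $\alpha_2$ are bounded away from zero, however small $\alpha_3$ may be.

### 2.2. *Standardized Quantile Curves*

Let $\Sigma$ be a positive definite spread matrix for $P$, and let $\Sigma^{1/2}$ be a matrix with positive determinant such that $\Sigma=\Sigma^{1/2}\Sigma^{1/2\prime}$.

DEFINITION 2.3. The *standardized quantile curve* is $C_P^*(\alpha)=\Sigma^{1/2}C_{P^*}(\alpha)$, where $P^*$ is the distribution of $(\Sigma^{1/2})^{-1}X$.

This corresponds to the curve (4.1) of Chen and Welsh (2002); their location vector cancels by translation equivariance. The curve does not depend on the choice of square root or on the scale of $\Sigma$. When $\Sigma$ is the covariance matrix, it is equivariant under affine maps with positive determinant.

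## 3. CHARACTERIZATION BY EXTREME CURVES

### 3.1. *NS Quantile Curves*

We say that $P$ and $Q$ have *the same extreme curves* if there is an $\varepsilon>0$ such that

$$C_P(\alpha)=C_Q(\alpha)\quad\text{for all }\alpha\in\Delta\text{ with }\min(\alpha_1,\alpha_2,\alpha_3)<\varepsilon. \tag{3.1}$$

This is an equality of sets. A common point may arise from different angles under $P$ and $Q$, and no continuous correspondence between the angles is assumed. Our main result is the following.

THEOREM 3.1. *Any two probability distributions on $R^2$ with the same extreme curves are equal.*

If $P$ has an everywhere positive density, it cannot be split at a level outside $\Delta$. Lemma 2.2(iii) then shows that the curves in (3.1) avoid any given disc when $\varepsilon$ is small.

The theorem rests on three lemmas, which are proved in the Appendix.

LEMMA 3.2. *Suppose that (3.1) holds and that $u_\theta'X$ is bounded above for every $\theta$ in some open interval. Then $P=Q$.*

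LEMMA 3.3. *Suppose that (3.1) holds and that $u_\theta'X$ and $u_\theta'Y$ are unbounded above for all but finitely many $\theta\in[0,2\pi)$. Then there are constants $D(\theta)$ such that*

$$u_\theta'Y\sim u_\theta'X+D(\theta)\quad\text{for all but finitely many }\theta\in[0,2\pi). \tag{3.2}$$

When the means are finite, (3.2) already shows that $Q$ is a translate of $P$. In general it does not (see Example 3), and we need the curves for which one of the quadrants has small probability.

LEMMA 3.4. *If (3.1) and (3.2) hold, then $Y\sim X+c$ for some $c\in R^2$.*

*Proof of Theorem 3.1.* The vectors $w$ for which $w'X$ is bounded above form a convex cone. If this cone or the corresponding cone for $Y$ has an interior point, Lemma 3.2 applies. Otherwise each cone is contained in a line, so Lemmas 3.3 and 3.4 give $Y\sim X+c$. Then $C_P(\alpha)=C_P(\alpha)+c$ for the levels in (3.1). These sets are nonempty and bounded, so $c=0$. ∎

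### 3.2. *Standardized Quantile Curves*

Theorem 3.1 applies at once to standardized curves if the two spread matrices are known to be proportional. If they are not, the two families of curves are built from different notions of a right angle. For the covariance matrix, the curves themselves resolve this ambiguity.

THEOREM 3.5. *Suppose that $P$ and $Q$ have finite, nonsingular covariance matrices, that each is standardized by its own covariance matrix, and that $P$ is not concentrated on a half-plane. If, for some $\varepsilon>0$, we have $C_P^*(\alpha)=C_Q^*(\alpha)$ for all $\alpha\in\Delta$ with $\min_j\alpha_j<\varepsilon$, then $P=Q$.*

The proof is in the Appendix.

## 4. SYMMETRY AND CROSSING

Applying Theorem 3.1 to $X$ and a rotated copy of $X$ gives the following result.

COROLLARY 4.1. *A distribution is invariant under a given rotation about a given point if and only if, for some $\varepsilon>0$, all its NS curves with $\min_j\alpha_j<\varepsilon$ are invariant under that rotation.*

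Thus central and spherical symmetry can be recognized from the extreme curves. Chen and Welsh (2002) observed that the curves of a normal distribution are ellipses, and the corollary supplies a converse. If the extreme standardized curves are concentric ellipses with shape matrix $\Sigma$, then the distribution is elliptical.

When curves are used to trim or to order observations, it is desirable that they should not cross. For the full family of curves, this requirement turns out to be very restrictive.

THEOREM 4.2. *Suppose that $P$ has an everywhere positive density. Then any two of the curves $C_P(\alpha)$, $\alpha\in\Delta$, are equal or disjoint if and only if $P$ is spherically symmetric about some point.*

*Proof.* Under spherical symmetry, the curves are concentric circles, possibly of radius zero.

Conversely, suppose that any two curves are equal or disjoint. Then $\Lambda(x)=\{\alpha: x\in C_P(\alpha)\}$ is constant on each curve. Hence so is the halfspace depth
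$$d(x)=\min_\theta P(A_3(x,\theta))=\min\{\alpha_3:\alpha\in\Lambda(x)\}.$$
The function $d$ is continuous, is at most $\frac12$, and tends to zero at infinity.

For $0<a\le\max d$, let $h_a(\theta)$ be the $(1-a)$-quantile of $u_\theta'X$, and put
$$G_a=\{x:d(x)\ge a\}=\bigcap_\theta\{x:u_\theta'x\le h_a(\theta)\}.$$
Choose a point of depth $a$ and a curve $C_P(\alpha)$ through it with $\alpha_3=a$. Then $\xi_\theta(\alpha)\in G_a$ and $u_\theta'\xi_\theta(\alpha)=h_a(\theta)$ for every $\theta$, so $h_a$ is the support function of $G_a$. If $a<\frac12$, the set $G_a$ has positive width in every direction. It therefore has an interior point, whose depth exceeds $a$. It follows that $\max d=\frac12$. We put the origin at a point of depth $\frac12$, so that the lines which bisect $P$ are exactly the lines through the origin.

For $x\ne0$, let $g(x)=\Pr(x'(X-x)\ge0)<\frac12$. Exactly two angles modulo $2\pi$ give $P(A_3(x,\theta))=\frac12$. The corresponding levels are $(\frac12-b_1,b_1,\frac12)$ and $(b_2,\frac12-b_2,\frac12)$, where $b_1+b_2=g(x)$. The absolute difference of their first components is $\frac12-g(x)$, so $g(x)$ is determined by $\Lambda(x)$.

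Now fix $a<\frac12$ and take $\alpha$ as above. Then $h_a>0$ and $g$ is constant on $C_P(\alpha)$. If $\theta$ maximizes $h_a$, then $\xi_\theta(\alpha)=h_a(\theta)u_\theta$, and $g=a$ at this point. Hence $g=a$ on the whole curve, so each of its points has the form $h_a(\omega)u_\omega$. Every $\omega$ occurs, because $\xi_\theta(\alpha)$ is continuous in $\theta$ and $u_\theta'\xi_\theta(\alpha)>0$. These points lie in $G_a$, so
$$h_a(\theta)\ge h_a(\omega)\cos(\theta-\omega)\quad\text{for all }\theta,\omega.$$
Thus $\log h_a$ has derivative zero and $h_a$ is constant. All the projections $u_\theta'X$ therefore have the same distribution, and $P$ is spherically symmetric. ∎

For standardized curves, the same statement holds with elliptical symmetry of shape $\Sigma$ in place of spherical symmetry.

## 5. EXAMPLES

The first example shows where central information is stored in the extreme curves. The second compares the curves with depth contours, and the third shows why Lemma 3.4 is needed.

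EXAMPLE 1. Let $P$ be spherical about the origin with a positive density, and let $q$ be the quantile function of its projections. The curve $C_P(a,1-a-b,b)$ is a circle with squared radius
$$q(1-b)^2+q(a)^2+o(1)\qquad\text{as }b\to0.$$
The central quantiles thus appear in the differences between the areas enclosed by extreme curves.

By contrast, the curve $C_P(\frac a2,\frac a2,1-a)$ has radius $|q(a)|$, as does the depth contour at level $\min(a,1-a)$. For $a$ near $0$ or $1$, these circles are unchanged when we redistribute the mass in the unit disc in a spherically symmetric way. Hence Theorem 3.1 fails for extreme depth contours, and it fails if (3.1) is restricted to levels with $\alpha_1=\alpha_2$.

EXAMPLE 2. Nagy (2021) showed that the distributions with characteristic functions $\exp(-\|w\|_p^{1/2})$, for $p=1$ and $p=\frac12$, have the same halfspace depth everywhere. Their projections are distributed as $\|u_\theta\|_pZ$ for a common stable variable $Z$. Divide the curve at level $(\frac12,\frac12-b,b)$ by the $(1-b)$-quantile of $Z$ and let $b\to0$. By Lemma 2.2, the limit is the polar curve $r=\|u_\theta\|_p$. It meets the diagonal at distance $\sqrt2$ from the origin for $p=1$ and at distance $2\sqrt2$ for $p=\frac12$.

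EXAMPLE 3. Let $P$ be the spherical Cauchy distribution. Let $Q$ be the stable distribution of index one with spectral density $(1-\cos3\theta)/4$ (Samorodnitsky and Taqqu, 1994, Section 2.3). Their characteristic functions at $ru_\omega$, $r\ge0$, are $\exp(-r)$ and $\exp(-r+ir\cos(3\omega)/8)$. Thus (3.2) holds with $D(\omega)=\cos(3\omega)/8$, although $Q$ is not a translate of $P$.

## 6. HIGHER DIMENSIONS

Theorem 3.1 and the Cramér–Wold theorem show that a distribution on $R^p$ is determined by the extreme NS curves of its bivariate projections. One could instead rotate the $p$-variate NS quantile points of Chen and Welsh (2002). Our argument does not cover the resulting sets. In the plane, the position of a distant vertex nearly determines both axes, whereas for $p\ge3$ it leaves a rotation of $p-1$ axes free.

Two questions remain open in the plane. We do not know whether Theorem 3.5 holds for arbitrary spread matrices whose shapes are unknown. Nor do we know whether the curves with $\alpha_1=\alpha_2$, taken at all levels, determine the distribution.

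## APPENDIX

A *tail sequence for $X$ at $\theta_0$* is a sequence $(b_n,\theta_n,t_n)$ such that $b_n>0$, $b_n\to0$, $\theta_n\to\theta_0$, $t_n\to\infty$, and $t_n$ is a $(1-b_n)$-quantile of $u_{\theta_n}'X$. If $u_{\theta_0}'X$ is unbounded above, the condition $t_n\to\infty$ follows from the others, because
$$\liminf_n\Pr(u_{\theta_n}'X>M)\ge\Pr(u_{\theta_0}'X>M)>0\quad\text{for every }M.$$
We discard finitely many terms of a sequence whenever necessary.

LEMMA A.1. *Let $L$ be a nonsingular matrix such that $C_P(\alpha)=LC_Q(\alpha)$ for all $\alpha\in\Delta$ with $\alpha_3<\varepsilon$. Choose $\phi_0$ so that $Lu_{\phi_0}$ is a positive multiple of $u_{\theta_0}$. Let $(b_n,\theta_n,t_n)$ be a tail sequence for $X$ at $\theta_0$, and let $s$ be an $a$-quantile of $v_{\theta_0}'X$, where $0<a<1$. Then there is a tail sequence $(b_n,\phi_n,\tilde t_n)$ for $Y$ at $\phi_0$ such that*

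$$s_nv_{\theta_n}+t_nu_{\theta_n}=L(\tilde s_nv_{\phi_n}+\tilde t_nu_{\phi_n}), \tag{A.1}$$

*where $s_n\to s$, the sequence $\tilde s_n$ is bounded, and all its limit points are $a$-quantiles of $v_{\phi_0}'Y$.*

*Proof.* Take $P_{3,n}$ from Lemma 2.2(ii) and put $F_n(z)=(P-P_{3,n})(v_{\theta_n}'y\le z)$. Then $F_n$ converges to the distribution function $F$ of $v_{\theta_0}'X$ at its continuity points. Choose $(s_n,a_n)$ with
$$F_n(s_n-)\le a_n\le F_n(s_n),\qquad s_n+a_n=s+a.$$
Suppose that $s_n>s+\eta$ along a subsequence, where $\eta>0$ and $F$ is continuous at $s+\eta$. Then $a-\eta>a_n\ge F_n(s+\eta)\to F(s+\eta)\ge a$, which is impossible. The case $s_n<s-\eta$ is similar, so $(s_n,a_n)\to(s,a)$.

The left side $x_n$ of (A.1) belongs to $C_P(a_n,1-a_n-b_n,b_n)$. Hence $(L^{-1}x_n,\phi_n)$ splits $Q$ at this level for some $\phi_n$, which defines $\tilde s_n$ and $\tilde t_n$. By Lemma 2.2(i), $\tilde s_n$ is bounded and $\tilde t_n$ is bounded below. Since $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to u_{\theta_0}$, we obtain $\tilde t_n\to\infty$ and $\phi_n\to\phi_0$ modulo $2\pi$. Passing to the limit in Lemma 2.2(i) identifies the limit points of $\tilde s_n$. ∎

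We call this passage from $X$ to $Y$ a *forward move with $(a,s)$*. The same passage from $Y$ to $X$, with $L^{-1}$ in place of $L$, is a *backward move*. Moves preserve $b_n$. The next lemma limits what a succession of moves can achieve.

LEMMA A.2. *Suppose that $u_\theta'X$ is unbounded above for all $\theta$ near $\theta_0$. There are no constants $\gamma,K>0$ with the following property: for every tail sequence $(b_n,\theta_n,t_n)$ for $X$ at $\theta_0$ and each choice of sign, there is another such sequence $(b_n,\bar\theta_n,\bar t_n)$ satisfying, for all large $n$,*

$$\bar t_n^{\,2}\le t_n^2-\gamma,\qquad 0\le\pm t_n(\bar\theta_n-\theta_n)\le K. \tag{A.2}$$

*Proof.* Suppose that such constants exist. Call $(\theta,t)$ a $b$-pair if $t$ is a $(1-b)$-quantile of $u_\theta'X$. There is an $\eta>0$ such that, for $b\le\eta$, every $b$-pair with $|\theta-\theta_0|\le\eta$ has, for each sign, a successor $b$-pair satisfying (A.2). Otherwise the exceptions would contain a tail sequence violating the assumed property.

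Decrease $\eta$ so that $u_\theta'X$ is unbounded above whenever $|\theta-\theta_0|\le\eta$. By compactness, we can fix $b\le\eta$ so small that every $b$-pair in this interval has $t\ge K/\eta$. A successor then changes $\theta$ by at most $\eta$. If we always choose the sign pointing towards $\theta_0$, we never leave the interval. But $t^2$ decreases by at least $\gamma$ at every step, which is impossible. ∎

*Proof of Lemma 3.2.* Let $S$ and $\tilde S$ be the closed convex hulls of the supports of $P$ and $Q$. Let $h(\theta)$ and $\tilde h(\theta)$ be their support functions, and let $\Theta$ and $\tilde\Theta$ be the interiors of the sets on which these are finite. By assumption, $\Theta$ is nonempty, and $h$ is continuous on it.

If $\theta\in\Theta$ and $\tilde h(\theta)=\infty$, a backward move produces a tail sequence for $X$ at $\theta$. This is impossible because $t_n\le h(\theta_n)$. Hence $\Theta\subset\tilde\Theta$, and by symmetry $\Theta=\tilde\Theta$.

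For $\theta\in\Theta$, the caps $\{y\in S:u_\theta'y\ge t\}$ are compact. For all but countably many such $\theta$, the function $u_\theta'y$ has unique maximizers $p$ on $S$ and $\tilde p$ on $\tilde S$. Fix such a $\theta$ and write $u=u_\theta$, $v=v_\theta$.

We first show that $S=\tilde S$. Let $(x_n,\theta+\pi)$ split $P$ at level $(b_n,b_n,1-2b_n)$, where $b_n\to0$. Then $u'x_n\to h(\theta)$, and both quadrants meet $S$ in a cap which shrinks to $p$. Thus $x_n\to p$.

By (3.1), some $(x_n,\phi_n)$ splits $Q$ at the same level, and we may assume that $\phi_n\to\phi$. Lemma 2.2(iii) gives $\tilde S\subset A_3(p,\phi)$. Both $A_1(x_n,\phi_n)$ and $A_2(x_n,\phi_n)$ meet the convex set $\tilde S$, so $y_n=x_n-r_nu_{\phi_n}\in\tilde S$ for some $r_n\ge0$. Now
$$0\le u_\phi'(y_n-p)=o(1)-r_n(1+o(1)),$$
so $r_n\to0$ and $p\in\tilde S$. Similarly $\tilde p\in S$. Hence $p=\tilde p$ and $h(\theta)=\tilde h(\theta)$, and by continuity $h=\tilde h$ on $\Theta$. A lower semicontinuous convex function is determined by its values on the interior of its domain, when that interior is nonempty (Rockafellar, 1970, Section 7). Therefore $S=\tilde S$.

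We next show that $v'X\sim v'Y$. Let $s>v'p$ and put $a=\Pr(v'X\le s)>0$. We claim that

$$\Pr(v'Y\le s)\ge a. \tag{A.3}$$

If $a=1$, this follows from $S=\tilde S$. If $a<1$, put $x=sv+h(\theta)u$. By Lemma 2.2(ii), $x$ is a limit of points on curves of $P$ whose levels tend to $(a,1-a,0)$. By (3.1) and Lemma 2.2(iii), some $(x,\phi)$ splits $Q$ at level $(a,1-a,0)$. In particular, $u_\phi'(y-x)\le0$ for all $y\in S$.

Write $u_\phi=u\cos\delta+v\sin\delta$ and $v_\phi=v\cos\delta-u\sin\delta$. Taking $y=p$ shows that $\sin\delta\ge0$. Let $y\in S\cap A_1(x,\phi)$ and put $z=y-x$. If $\cos\delta\ge0$, then
$$v'z=u_\phi'z\,\sin\delta+v_\phi'z\,\cos\delta\le0.$$
If $\cos\delta<0$, we use $u'z\le0$ and $u'z\cos\delta+v'z\sin\delta\le0$. Either $u'z=0$, in which case $y=p$, or $v'z\sin\delta<0$. In both cases $v'z<0$. Thus $S\cap A_1(x,\phi)\subset\{v'y\le s\}$, which proves (A.3).

Interchanging $P$ and $Q$ gives equality in (A.3). By reflection, $\Pr(v'X\ge s)=\Pr(v'Y\ge s)$ for $s<v'p$. Hence $v'X\sim v'Y$.

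We finish by analytic continuation, as in the classical argument of Rényi (1952) for bounded supports. Let $f$ be the difference of the two characteristic functions. By continuity, $f$ vanishes on every line spanned by $v_\theta$ with $\theta\in\Theta$. Fix $\theta\in\Theta$ and $\lambda\ne0$. Since $u_\theta'X$ and $u_\theta'Y$ are bounded above, $\zeta\mapsto f(\lambda v_\theta+\zeta u_\theta)$ extends to a holomorphic function on the lower half-plane which is continuous up to the real axis. It vanishes on a real interval about zero, so it vanishes identically by the reflection principle. Thus $f=0$. ∎

*Proof of Lemma 3.3.* Fix $\theta_0$ such that $u_\theta'X$ and $u_\theta'Y$ are unbounded above for $\theta$ near $\theta_0$, and such that $v'X$ and $v'Y$ are unbounded in both directions, where $v=v_{\theta_0}$. This excludes only finitely many angles.

Let $\mathcal U$ be the set of $a\in(0,1)$ at which $v'X$ and $v'Y$ have unique quantiles $q(a)$ and $\tilde q(a)$. Its complement is countable, so it suffices to show that $\delta=\tilde q-q$ is constant on $\mathcal U$.

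Suppose that $\delta(a_1)>\delta(a_2)$ for some $a_1,a_2\in\mathcal U$. Translating both distributions by $cv$ preserves (3.1) and changes $q^2-\tilde q^2$ by $-2c\delta$. We may therefore assume that, for some constant $e$,

$$q(a_1)^2-\tilde q(a_1)^2=q(a_2)^2-\tilde q(a_2)^2=e. \tag{A.4}$$

Take $L$ to be the identity in (A.1). Comparing the lengths and polar angles of the two sides gives

$$\big(\tilde t_n^{\,2}-t_n^2,\ t_n(\phi_n-\theta_n)\big)=\big(s^2-\tilde s_n^2,\ \tilde s_n-s\big)+o(1). \tag{A.5}$$

We call the left side the increment of the move. Since $\tilde t_n/t_n\to1$, the increments of a fixed number of successive moves add, up to $o(1)$. A forward move at level $a_j$ has increment $(e,\delta(a_j))+o(1)$, and a backward move at this level has the opposite increment. A forward move at one of $a_1,a_2$ followed by a backward move at the other therefore has increment

$$\pm\big(0,\ \delta(a_1)-\delta(a_2)\big)+o(1), \tag{A.6}$$

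and either sign is available.

We claim that for every $a\in(0,1)$ and every $a$-quantile $s$ of $v'X$,

$$s^2-\tilde s^2\ge e\quad\text{for some $a$-quantile $\tilde s$ of }v'Y. \tag{A.7}$$

Otherwise, since the $a$-quantiles form a compact interval, there is a $\gamma>0$ such that $s^2-\tilde s^2\le e-2\gamma$ for all of them. Make a forward move with $(a,s)$ and then a backward move at level $a_1$. By (A.5), the first component of the total increment is at most $-2\gamma+o(1)$. The second is at most $B+o(1)$ in absolute value, where $B$ does not depend on the tail sequence. Now repeat the pair of moves in (A.6) $N$ times, where $N(\delta(a_1)-\delta(a_2))>B+1$. For either sign, the result satisfies (A.2) with $K=N(\delta(a_1)-\delta(a_2))+B+1$. This contradicts Lemma A.2 and proves (A.7).

Since $v'X$ is unbounded in both directions, zero is an $a_0$-quantile of $v'X$ for some $a_0\in(0,1)$. Taking $s=0$ in (A.7) gives $e\le0$. Interchanging $X$ and $Y$ replaces $e$ by $-e$, so $e=0$. Then (A.7) shows that zero is also an $a_0$-quantile of $v'Y$. Consequently $q(a_j)$ and $\tilde q(a_j)$ cannot have opposite signs, and by (A.4) they have the same absolute value. Thus $\delta(a_1)=\delta(a_2)=0$, a contradiction. ∎

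*Proof of Lemma 3.4.* Choose $M$ so that $\Pr(\|X\|>M)$ and $\Pr(\|Y\|>M)$ are less than $\frac14$. All medians of the projections then lie in $[-M,M]$. The function $D$ is a difference of lower medians, so it is measurable and bounded by $2M$. Also $D(\omega+\pi)=-D(\omega)$ almost everywhere.

Let $B_\pm(r,\omega)=\{y:u_\omega'y\ge r,\ \pm v_\omega'y\ge0\}$. We first prove that

$$\int_0^{2\pi}\big|(Q-P)(B_\pm(r,\omega))\big|\,d\omega=o(1/r)\qquad\text{as }r\to\infty. \tag{A.8}$$

Let $m$ be a median of $v_\omega'X$ and put $x=ru_\omega+mv_\omega$. Note that $u_{\omega+\pi/2}=-v_\omega$ and $v_{\omega+\pi/2}=u_\omega$. By Lemma 2.2(ii), $(x,\omega+\pi/2)$ splits $P$ at a level $(\frac12-b,b,\frac12)$ with
$$\Pr(u_\omega'X\ge r,\ v_\omega'X>M)\le b\le\Pr(\|X\|\ge r).$$
Take $r>2M$ so large that the right side is less than $\min(\varepsilon,\frac14)$.

If $b>0$, then by (3.1) some $(x,\psi+\pi/2)$ splits $Q$ at the same level. Write $x=\tilde ru_\psi+\tilde mv_\psi$. Lemma 2.2(i) gives $|\tilde m|\le M$ and $\tilde r\ge-M$. Since $\|x\|\ge r$, it follows that
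$$\tilde r\ge r_-:=(r^2-M^2)^{1/2},\qquad |\psi-\omega|\le2\arcsin(M/r).$$
The set $A_2(x,\psi+\pi/2)$ has $Q$-probability at least $b$, so

$$\Pr(u_\omega'X\ge r,\ v_\omega'X>M)\le\Pr(u_\psi'Y\ge r_-,\ v_\psi'Y\ge-M). \tag{A.9}$$

If $b=0$, this holds trivially with $\psi=\omega$.

Use polar coordinates $y=\rho u_\chi$, with angles taken modulo $2\pi$, and put $\beta_\rho=\arccos\min(1,r/\rho)$. Then
$$B_+(r,\omega)=\{y:\rho\ge r,\ 0\le\omega-\chi\le\beta_\rho\}.$$
For a constant $K$ depending only on $M$, let $H(r,\omega)$ be the set of $y$ such that $\rho\ge r/2$ and $\omega-\chi$ is within $K/r$ of $0$ or of $\beta_\rho$.

A point of $B_+$ outside the region on the left of (A.9) has $0\le\omega-\chi\le\arcsin(M/r)$. A point of the region on the right has $\rho\ge r_-$ and
$$-\arcsin(M/r_-)\le\psi-\chi\le\arccos(r_-/\rho)\le\beta_\rho+\arcsin(M/r).$$
The last step uses $\arccos(c_1c_2)\le\arccos c_1+\arccos c_2$ for $c_1,c_2\in[0,1]$. For suitable $K$, (A.9) therefore gives
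$$P(B_+)\le Q(B_+)+(P+Q)(H).$$
The same inequality holds with $P$ and $Q$ interchanged. Each $y$ belongs to $H(r,\omega)$ for a set of $\omega$ of measure at most $4K/r$. Thus the integral in (A.8) is at most $(4K/r)(P+Q)(\|y\|\ge r/2)=o(1/r)$. The result for $B_-$ follows by reflection.

We now expand in angular harmonics, as Cormack (1963) did for line integrals. Fix an odd integer $k\ge3$ and let $W(r)=\int_{\rho\ge r}e^{ik\chi}\,d(Q-P)$. By Fubini's theorem,
$$\int_0^{2\pi}e^{ik\omega}(Q-P)(B_\pm(r,\omega))\,d\omega=U(r)\pm iV(r),$$
where
$$U(r)=\int_0^{\pi/2}W\Big(\frac r{\cos\beta}\Big)\cos k\beta\,d\beta,\qquad V(r)=\int_0^{\pi/2}W\Big(\frac r{\cos\beta}\Big)\sin k\beta\,d\beta.$$
Both functions are bounded, and both are $o(1/r)$ by (A.8). Writing each side below as a double integral of $W$ shows that

$$\int_0^{\pi/2}U\Big(\frac r{\cos\beta}\Big)\sin k\beta\,d\beta=\int_0^{\pi/2}V\Big(\frac r{\cos\beta}\Big)\cos k\beta\,d\beta. \tag{A.10}$$

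Since $\cos\beta\,\log(1/\cos\beta)\le1$, we have
$$\Big|\int_0^RU\Big(\frac r{\cos\beta}\Big)dr-\cos\beta\int_0^RU(r)\,dr\Big|\le\sup_{r\ge R}|rU(r)|=o(1)$$
uniformly in $\beta$, and likewise for $V$. Integrating (A.10) over $0<r<R$ gives
$$\int_0^{\pi/2}\cos\beta\sin k\beta\,d\beta\int_0^RU\,dr=\int_0^{\pi/2}\cos\beta\cos k\beta\,d\beta\int_0^RV\,dr+o(1).$$
The trigonometric integral on the right is zero for odd $k\ge3$. The one on the left equals $(k-\sin(k\pi/2))/(k^2-1)>0$. Hence

$$\int_0^RU(r)\,dr\to0\qquad\text{as }R\to\infty. \tag{A.11}$$

Finally, let $J(r,\omega)=(Q-P)(u_\omega'y\ge r)$, so that $\int_0^{2\pi}e^{ik\omega}J(r,\omega)\,d\omega=2U(r)$. Write $[z]_R$ for $z$ truncated at $\pm R$. By (3.2), for almost every $\omega$,
$$\int_{-R}^RJ(r,\omega)\,dr=E\big([u_\omega'X+D(\omega)]_R-[u_\omega'X]_R\big)\to D(\omega),$$
and the left side is bounded by $2M$. Also $J(-r,\omega)=-J(r,\omega+\pi)$ for almost every $r$. Since $k$ is odd, dominated convergence and (A.11) give
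$$\int_0^{2\pi}e^{ik\omega}D(\omega)\,d\omega=\lim_{R\to\infty}4\int_0^RU(r)\,dr=0.$$
The even Fourier coefficients of $D$ vanish because $D(\omega+\pi)=-D(\omega)$. As $D$ is real, only the coefficients of order $\pm1$ remain, so $D(\omega)=u_\omega'c$ almost everywhere for some $c$. The characteristic functions of $Y$ and $X+c$ then agree almost everywhere, and hence everywhere. ∎

*Proof of Theorem 3.5.* After an affine map with positive determinant, we may assume that $X$ has identity covariance matrix and that the second distribution has covariance matrix $L^2$, where $L=\operatorname{diag}(l_1,l_2)$ and $0<l_1\le l_2$. We change notation and write the second random vector as $LY$, with $Q$ the distribution of $Y$. Then $Y$ also has identity covariance matrix, and
$$C_P(\alpha)=LC_Q(\alpha)\quad\text{for all }\alpha\in\Delta\text{ with }\min_j\alpha_j<\varepsilon.$$
If $l_1=l_2$, the right side is the NS curve of $LY$ and Theorem 3.1 applies. We suppose that $l_1<l_2$ and derive a contradiction.

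If $u_\phi'Y$ were bounded above, the points splitting $Q$ at angle $\phi$ and level $(\frac12,\frac12-b,b)$ would remain bounded as $b\to0$. By Lemma 2.2(iii), $P$ could then be split at level $(\frac12,\frac12,0)$ and would be concentrated on a half-plane. Thus all projections of $X$ and $Y$ are unbounded above, and their $(1-b)$-quantiles tend to infinity uniformly in the direction as $b\to0$.

Fix $\theta_0$ which is not a multiple of $\pi/2$, and take $\phi_0$ as in Lemma A.1. Since $u_{\phi_0}$ is not an eigenvector of $L^2$, the vector $Lv_{\phi_0}$ is not orthogonal to $u_{\theta_0}$. It is therefore linearly independent of $v_{\theta_0}$. Let $q(a)$ and $\tilde q(a)$ be the quantiles of $v_{\theta_0}'X$ and $v_{\phi_0}'Y$ on the set $\mathcal U$ where both are unique.

Represent tail sequences for $X$ and $Y$ by the points $t_nu_{\theta_n}$ and $\tilde t_nLu_{\phi_n}$, respectively. By (A.1), a forward move at level $a\in\mathcal U$ adds
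$$g(a)=q(a)v_{\theta_0}-\tilde q(a)Lv_{\phi_0}$$
to this point, up to $o(1)$, and a backward move subtracts it.

Suppose that the points $(q(a),\tilde q(a))$ are not collinear. Then two of the differences $g(a)-g(a')$ are linearly independent. The lattice they generate contains vectors $g_\pm$ with $u_{\theta_0}'g_\pm<0$ and $\pm v_{\theta_0}'g_\pm<0$. A fixed number of moves therefore takes any tail sequence for $X$ at $\theta_0$ to one for which
$$\bar t_n-t_n\to u_{\theta_0}'g_\pm,\qquad t_n(\bar\theta_n-\theta_n)\to-v_{\theta_0}'g_\pm.$$
This contradicts Lemma A.2, so the points are collinear.

Both quantile functions are nondecreasing and both projections have variance one, so $\tilde q-q$ is constant. Now $v_{\phi_0}=Tv_{\theta_0}$, where $Tw=Lw/\|Lw\|$. By continuity, we conclude that

$$(Tw)'(Y-EY)\sim w'(X-EX)\quad\text{for every unit vector }w. \tag{A.12}$$

Let $t$ be a $(1-b)$-quantile of $w'X$. By (A.12), $(Tw)'Y$ has a $(1-b)$-quantile $t+O(1)$. By Lemma 2.2, the curve $C_Q(\frac12,\frac12-b,b)$ contains a point $y=t\,Tw+O(1)$. Since $Ly$ lies on the corresponding curve of $P$, we have $Ly=\bar t\bar w+O(1)$, where $\bar w$ is a unit vector and $\bar t$ is a $(1-b)$-quantile of $\bar w'X$. The $O(1)$ terms are uniform in $w$ and in small $b$. Hence, uniformly as $b\to0$,

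$$\bar w=T^2w+o(1),\qquad \bar t/t=\|LTw\|+o(1). \tag{A.13}$$

The vector $(0,1)'$ is an attracting fixed point of $T$, and $\|LTw\|=l_2$ there. Suppose that $l_2\ne1$. Choose a closed arc about this point which $T^2$ maps into its interior and on which $\|LTw\|\neq1$. For a fixed small $b$, the step (A.13) can be iterated indefinitely within the arc, and it sends $t$ geometrically to zero or to infinity. This is impossible, because the $(1-b)$-quantiles of all the projections lie in a compact subset of $(0,\infty)$. Thus $l_2=1$.

Interchanging $X$ and $Y$ replaces $L$ by $L^{-1}$, whose larger eigenvalue is $1/l_1$. The same argument gives $l_1=1$, which contradicts $l_1<l_2$. ∎
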